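# The Price of Unknown Hint Accuracy in Online Learning with Aggregate Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

A coding agent can consult predictive hints and change its steering policy at every turn, but it is scored only once per task. Luan et al. (2026) model this as a $K$-armed bandit with $B$ tasks of at most $L$ turns each, and $T$ turns in total. When the prediction error $V$ is unknown, they obtain regret $\mathcal O(\sqrt{KV})$ plus an additive term of order $KL\log^2(T/KL)$, and they prove that the leading term is optimal. We determine the optimal additive term: it is $\Theta(KL+K\log(B/K))$. Our lower bound shows that any guarantee $c\sqrt{KV}+C$ requires $C\ge KL\,e^{-\mathcal O(c^4)}$, as well as a separate logarithmic term. A new algorithm, which explores on only part of a task, matches both terms for constant $c$. We also show that $L$ can be removed from the additive term at the price of a factor $\sqrt{\log T}$ in the leading term. For fixed $K$, this price is optimal up to a factor $\sqrt{\log\log T}$.

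## 1 Introduction

Coding agents built on large language models work for many turns before their result can be checked. Activation steering can correct their behavior along the way, and the model's hidden states suggest which intervention will help. These suggestions may be wrong, and the only evidence about their quality is one score at the end of each task.

Luan et al. (2026) formalize this situation as a bandit problem with turn-level hints and task-level aggregate feedback. Write $\Gamma=\log(1+T/(KL))$. Their Theorem 4.1 gives regret $\mathcal O(\sqrt{KV}+KL\Gamma)$ when $V$ is known, and their Theorem 4.2 gives $\mathcal O(\sqrt{KV}+KL\Gamma(1+\Gamma))$ when it is not. Their lower bound $\Omega(\sqrt{KV})$ concerns only the first term.

The additive term dominates when hints are accurate and tasks are long, which is the case that motivates the model. Its product form looks natural. A learner must recheck each apparently bad policy logarithmically often, and each check appears to cost a whole task. This leads to our question:

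*What must a learner pay beyond $\sqrt{KV}$ when it does not know how accurate its hints are?*

**Contributions.**

(i) We prove lower bounds for every guarantee of the form $c\sqrt{KV}+C$ (Theorem 4.3). For constant $c$, they give $C=\Omega(KL+K\log(B/K))$. More generally, reducing $C$ to $K\sqrt L$ forces $c$ to grow as a power of $\log L$.

(ii) We attain $\mathcal O(\sqrt{KV}+KL+K\log(1+B/K))$ without knowing $V$, $B$ or $T$ (Theorem 4.1). Thus the task length and the logarithm add rather than multiply. This improves both upper bounds of Luan et al., including the one tuned with $V$.

(iii) We attain $\mathcal O(\sqrt{KV\log T}+K\log T)$ for $T\ge K$ without knowing $L$ either (Theorem 4.2). For fixed $K$, our lower bound shows that the extra factor is nearly optimal.

## 2 Related Work

**Hints and Aggregate Feedback.** Regret bounds in terms of prediction error were developed by Rakhlin and Sridharan (2013). For tasks of one turn, Wei and Luo (2018) obtain $\mathcal O(\sqrt{KV\log T}+K\log T)$ with a log-barrier. Theorem 4.2 extends that bound to arbitrary task lengths. The closest work is Luan et al. (2026). Our first algorithm borrows their combination of Tsallis and log-barrier terms and their martingale analysis of restarts. Their estimator learns only from tasks spent entirely on one policy, and we replace it.

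Treating a block of turns as one query to a linear bandit appears in the lower bound of Cesa-Bianchi et al. (2022). Our estimator is a clipped one-point derivative estimate, in the tradition of Polyak and Tsybakov (1990) and Flaxman et al. (2005). Our rule for abandoning a policy with poor hints is a randomized relative of the action remapping of Wei et al. (2020).

**Adaptation to Unknown Error or Scale.** Wei et al. (2020) show that unknown prediction error has a price in contextual bandits with large policy classes. Hadiji and Stoltz (2020) and Chen and Zhang (2023) study bandits with an unknown reward range. Here there are only $K$ comparators and the range is known. Our lower bounds use the change-of-measure method of Lai and Robbins (1985), with noise shared by all arms as in Gerchinovitz and Lattimore (2016) and Luan et al. (2026). Rapidly growing scales, and trade-offs between a leading coefficient and an additive term, appear in Cutkosky and Boahen (2017) for unconstrained learning with full information.

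## 3 Problem Formulation

### 3.1 Bandit Model with Hints and Aggregate Feedback

We use the model of Luan et al. (2026) unchanged. There are $K\ge2$ policies, or arms. The $T$ turns are divided into consecutive tasks $\mathcal I_1,\dots,\mathcal I_B$ of lengths $L_b\le L$. Rewards $r_t\in[0,1]^K$, hints $m_t\in[0,1]^K$ and the partition are fixed in advance.

At turn $t$ the learner sees $m_t$ and plays $A_t\in[K]$. When task $b$ ends, it sees only $R_b=\sum_{t\in\mathcal I_b}r_{t,A_t}$. With $R_{b,k}=\sum_{t\in\mathcal I_b}r_{t,k}$, define

$$
\operatorname{Reg}_T=\max_k\sum_bR_{b,k}-\mathbb E\sum_bR_b,\qquad V=\sum_bL_b\sum_{t\in\mathcal I_b}\|r_t-m_t\|_\infty^2 .
$$

### 3.2 Adaptive Guarantees

Fix $K,L,B$ and numbers $c\ge1$, $C\ge0$. A learner is **$(c,C)$-adaptive** if $\operatorname{Reg}_T\le c\sqrt{KV}+C$ on every instance with $B$ tasks of length $L$. It may depend on $K,L,B,c,C$, but it is not told $V$.

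**Notations.** We write $\mathbb E_b$ for expectation given everything before task $b$, and $e_k$ for the $k$-th basis vector. We drop the index $b$ when the task is fixed. Let $d_t=r_t-m_t$ and

$$
D_{b,k}=\sum_{t\in\mathcal I_b}d_{t,k},\qquad S_b=\sum_{t\in\mathcal I_b}\|d_t\|_\infty,\qquad Z_b=R_b-\sum_{t\in\mathcal I_b}m_{t,A_t}.
$$

The residual $Z_b$ is observable, and $|Z_b|\le S_b\le L_b$. By Cauchy–Schwarz, $\sum_bS_b^2\le V$.

The *greedy arm* $k_t^*$ maximizes $m_{t,k}$. The *deficit* of arm $k$ is $\ell_{t,k}=m_{t,k_t^*}-m_{t,k}\ge0$, and its task total is $h_{b,k}=\sum_{t\in\mathcal I_b}\ell_{t,k}$. Sums over $s\le t$ start at the first turn of the current task. These definitions give

$$
R_{b,k}-R_b=-h_{b,k}+\sum_{t\in\mathcal I_b}\ell_{t,A_t}+D_{b,k}-Z_b. \tag{1}
$$

## 4 Method

We first describe how to test an arm on part of a task. Two algorithms are built from this test. We then state the lower bounds and compare them with both algorithms.

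### 4.1 Partial Probes

Suppose a task has base actions $(J_t)$ and a set $\mathcal T$ of eligible turns. A **probe** of arm $k$ with intensity $f\in(0,1]$ and level $\tau\ge4$ draws $X\sim\mathrm{Unif}[0,1]$. On each turn of $\mathcal T$, independently with probability $fX$, it plays $k$ in place of $J_t$. At the end of the task it returns

$$
\zeta=(12X-6)\operatorname{clip}_\tau(Z),\qquad \chi=\mathbb I\{|Z|>\tau/2\},
$$

where $\operatorname{clip}_\tau$ is projection onto $[-\tau,\tau]$. Clipping introduces bias, but the observable flag $\chi$ controls it.

**Proposition 1.** *For fixed $(J_t)$ and $\mathcal T$,*

$$
\Big|\frac{\mathbb E\zeta}{f}-\sum_{t\in\mathcal T}(d_{t,k}-d_{t,J_t})\Big|\le3S\,\mathbb E\chi .
$$

The proof is in Appendix A.

### 4.2 Optimistic Steering with Partial Probes

Algorithm 1 keeps an optimistic estimate $G_k$ of its regret against each arm. It converts these estimates to probabilities by implicit normalization (Audibert and Bubeck, 2009), using

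$$
w_\beta(g)=\frac{K\beta^2}{g^2}+\frac{400}{g}.
$$

The second term plays the role of a log-barrier, and its coefficient does not depend on $L$. An arm that trails by a very large amount $g$ is probed in about an $L/g$ fraction of tasks, but only for $\mathcal O(1)$ turns on average. When a residual is too large for such a short probe, the arm receives a bonus.

> **Algorithm 1** (input: $L$). Start with $\beta=1600L$ and $G=0$. For each task:
>
> 1. Find the unique $\lambda>\max_kG_k$ for which the numbers $p_k=w_\beta(g_k)$, with $g_k=\lambda-G_k$, sum to one. Set
> $$q_k=\frac{p_k}4+\frac{400L}{g_k},\qquad f_k=\frac{p_k}{4q_k},\qquad \tau_k=\frac{p_kg_k}{100}.$$
> 2. Draw $J\sim p$. Independently choose one mode.
>    - *Exit*, with probability $1/2$: draw $U\sim\mathrm{Unif}[0,1]$. At turn $t$, play $J$ if $\sum_{s\le t}\ell_{s,J}\le U\beta/32$, and play $k_t^*$ otherwise.
>    - *Probe $k$*, with probability $q_k$: use intensity $f_k$, level $\tau_k$ and base action $J$, with all turns eligible.
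>    - *Plain*, with the remaining probability: play $J$ throughout.
> 3. Let $\omega=1$ in exit mode and $\omega=-1$ otherwise. With $H=\sum_kp_kh_k^2$, set
> $$\widehat Y_k=\mathbb I\{k\text{ was probed}\}\Big(\frac{4\zeta}{p_k}+\frac{3L\chi}{q_k}\Big),\quad x=\widehat Y-h,\quad y=-\langle p,h\rangle+\frac{8H}\beta+\omega Z.$$
> 4. Update $G\leftarrow G+x-y\mathbf 1$. If $\max_kG_k>3K\beta$, double $\beta$ and reset $G=0$.

**Theorem 4.1.** *Algorithm 1 satisfies*

$$
\operatorname{Reg}_T=\mathcal O\Big(\sqrt{KV}+KL+K\log\big(1+\tfrac BK\big)\Big).
$$

**Proof.** We use the lemmas of Appendix A. An *epoch* is a maximal run of tasks with the same $\beta$. Let $\beta_{\rm f}$ be the value of $\beta$ after the last task.

Before any task, $\max_kG_k\le3K\beta$, so $\lambda\le5K\beta$ by Lemma A.1. Lemma A.2 gives $x_k\le g_k$ and $|y|\le3L$. Hence every updated score, before a possible reset, is at most $\lambda+3L\le6K\beta$. By Lemma A.3, and because $\beta$ doubles between epochs,

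$$
\operatorname{Reg}_T\le\max_k\mathbb E\sum_b(x_{b,k}-y_b)\le12K\,\mathbb E\beta_{\rm f}. \tag{2}
$$

To bound $\beta_{\rm f}$, define within each epoch

$$
F(g)=\frac{K\beta^2}g-400\log\frac g{K\beta},\qquad \Phi(G)=\min_{\lambda>\max_kG_k}\Big\{\lambda+\sum_kF(\lambda-G_k)\Big\}.
$$

Since $F$ is convex and $F'=-w_\beta$, the minimizer is the $\lambda$ of Step 1. Taking $\lambda=K\beta$ shows $\Phi(0)\le2K\beta$.

By Lemma A.4, task $b$ increases $\Phi$ by at most a random variable $\delta_b$ with conditional mean at most $1600S_b^2/\beta$ and conditional variance at most $53^2S_b^2$. Define

$$
N^*=\max_{0\le j\le B}\Big|\sum_{b\le j}(\delta_b-\mathbb E_b\delta_b)\Big|,\qquad \Xi=\sum_b\|x_b-y_b\mathbf 1\|_1,\qquad \Lambda=\log\Big(8+\frac{\Xi}{K^2L}\Big).
$$

Doob's $L^2$ inequality gives $\mathbb EN^*\le106\sqrt V$. Lemma A.2 and Jensen's inequality give $\mathbb E\Lambda\le\log(8+111B/K)$.

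Suppose an epoch with parameter $\beta$ ends in a reset. Let $G$ be its final score, and compute $\lambda$ and $g$ for this $G$ with the same $\beta$. Lemma A.1 gives $\lambda\le8K\beta$, so the average of the $g_k$ is at most $8K\beta+\Xi/K$. By concavity of the logarithm,

$$
3K\beta<\lambda=\Phi(G)-\sum_kF(g_k)\le\Phi(G)+400K\Lambda .
$$

Summing the increments of $\Phi$ over the epoch gives $\Phi(G)\le2K\beta+1600V/\beta+2N^*$. Therefore $K\beta\le1600V/\beta+2N^*+400K\Lambda$, which implies

$$
K\beta\le40\sqrt{KV}+2N^*+400K\Lambda .
$$

This holds on every trajectory. Either $\beta_{\rm f}=1600L$, or $\beta_{\rm f}$ is twice such a $\beta$. Taking expectations and using (2) completes the proof. ∎

**Remark 1.** Since $B\le T$, the additive term is $\mathcal O(KL+K\Gamma)$, with $\Gamma$ as in Section 1. For $T\ge KL$ this is at most of the order of the earlier terms $KL\Gamma$ and $KL\Gamma(1+\Gamma)$. For $T<KL$ the earlier bounds are no better in order than the trivial bound $T$.

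### 4.3 Steering without a Task-Length Bound

Algorithm 1 pays $KL$ because its scale $\beta$ starts at order $L$. Algorithm 2 starts at a constant scale and lets $\beta$ rise and fall. Its variable $g_k$ is its estimated lead over arm $k$ plus a subsidy, and large residuals increase the subsidy.

A bonus of size $L$ is no longer affordable. Instead, a copy of EXP3 (Auer et al., 2002) directs probes toward arms that raise flags. This limits the number of tasks in which any one arm is estimated badly.

> **Algorithm 2** (parameter: $a\ge4\cdot10^4$). Let $\kappa=10^{-4}$. Start with $g=Ka\mathbf 1$ and $W=0\in\mathbb R^K$. For each task:
>
> 1. Set $\beta=(\sum_k1/g_k)^{-1}$, $p_k=\beta/g_k$ and $\tau=\kappa\beta$. Set $v_k=e^{W_k}/\sum_je^{W_j}$ and $q_k=(p_k+v_k+1/K)/3$.
> 2. Independently draw $J\sim p$, $I\sim q$ and $U\sim\mathrm{Unif}[0,1]$. Turn $t$ is eligible if $\sum_{s\le t}\langle p,\ell_s\rangle\le U\tau$. The base action is $J$ on eligible turns and $k_t^*$ on the others. Probe $I$ with intensity $p_I/(3q_I)$ and level $\tau$.
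> 3. Set $\widehat Y=(3\zeta/p_I)e_I$ and
> $$\varepsilon=\min\Big\{1,\frac{\langle p,h\rangle}\tau\Big\},\quad u=\min\Big\{1,\frac{|Z|}\tau\Big\},\quad \tilde h=\frac{\tau h}{\max\{\tau,\langle p,h\rangle\}},\quad \eta=\tau\Big(\varepsilon-\frac{\varepsilon^2}2\Big).$$
> 4. Update $g\leftarrow g+\tilde h-\widehat Y+(3\zeta+\tau u^2-\eta)\mathbf 1$ and $W_I\leftarrow W_I+\chi/(3Kq_I)$.
> 5. Add to every $g_k$ the least $\Delta\ge0$ that makes $\sum_k1/g_k\le1/a$.

**Theorem 4.2.** *For arbitrary task lengths, Algorithm 2 satisfies*

$$
\operatorname{Reg}_T=\mathcal O\Big(\sqrt{KV\log\big(K+\tfrac Ta\big)}+Ka\log\big(2+\tfrac T{Ka}\big)\Big).
$$

*With $a=4\cdot10^4$ it needs only $K$, and for $T\ge K$ its regret is $\mathcal O(\sqrt{KV\log T}+K\log T)$.*

The proof is in Appendix B.

### 4.4 Lower Bounds and the Scope of Optimality

One might hope to combine the leading term of Theorem 4.1 with the additive term of Theorem 4.2. The next theorem rules this out. It is proved in Appendix C.

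**Theorem 4.3.** *Let $n=\lceil144c^2K\rceil$ and $M=\lceil30000c^4\rceil$. Every $(c,C)$-adaptive learner satisfies the following.*

*(a) If $B\ge nM$, then $C\ge KL\,2^{-M}/10$.*

*(b) If $B\ge n$, then $C\ge L\,n^{-2n}/10$.*

*(c) $C\ge\frac K{81}\log_2\frac B{2n}$.*

In (a), the noise level stays fixed while the hinted gaps double, and the learner must recheck every arm after each doubling. The cost is linear in the number of doublings, whereas $\sqrt V$ grows only as its square root. In (b), the noise grows so quickly that every test the learner can afford is too weak. In (c), the hints are exact, and the cost comes from guarding against a change.

**Corollary 4.4.** *There is a universal $c_0$ such that, for each fixed $c\ge c_0$ and all $K\ge2$, $L\ge1$ and $B\ge nM$, the infimum of the $C$ for which a $(c,C)$-adaptive learner exists is*

$$
\Theta\big(KL+K\log(B/K)\big).
$$

*The implied constants depend only on $c$, and $nM=\mathcal O(c^6K)$.*

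**Proof.** Theorem 4.1 gives the upper bound. Part (a) gives $KL=\mathcal O(C)$. Part (c) then gives $K\log(B/K)=\mathcal O(C+K)=\mathcal O(C)$. ∎

Theorem 4.3 also shows what a smaller additive term costs. Suppose $C\le K\sqrt L$ and $B\ge K\log^2L$, and let $L\to\infty$.

- For every $K$, part (a) forces $nM>B$ or $2^M\ge\sqrt L/10$. In either case $c=\Omega(\log^{1/4}L)$.
- For fixed $K$, part (b) forces $n>B$ or $n^{2n}\ge\sqrt L/(10K)$. In either case $c=\Omega(\sqrt{\log L/\log\log L})$.

When $B$ is polynomial in $L$, Theorem 4.2 achieves $c=\mathcal O(\sqrt{\log L})$ with $C=\mathcal O(K\log L)$. In this regime, for fixed $K$, its leading coefficient is optimal up to a factor $\sqrt{\log\log T}$.

## 5 Conclusion

When hint accuracy is unknown, the optimal term to add to $\mathcal O(\sqrt{KV})$ is $\Theta(KL+K\log(B/K))$. The $KL$ part can be removed, but only by enlarging the leading term by a power of a logarithm. For fixed $K$ that power is $1/2$. For growing $K$ we have placed it between $1/4$ and $1/2$, and its exact value remains open. Our lower bounds do not apply to learners that are told $V$. We have not optimized the constants, which are large, and we make no empirical claims.

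## A Auxiliary Lemmas for Theorem 4.1

**Proof of Proposition 1.** Put $\alpha_t=d_{t,k}-d_{t,J_t}$, so that $|\alpha_t|\le2$ and $\sum_t|\alpha_t|\le2S$. Let $\mathbb E^s$ denote expectation when each eligible turn is replaced independently with probability $s$, and let $\mu(s)=\mathbb E^s\operatorname{clip}_\tau(Z)$.

Let $Z^{t,1}$ and $Z^{t,0}$ be the residuals when turn $t$ is forced to be replaced or kept. The expectation is multilinear in the individual replacement probabilities, so

$$
\mu'(s)=\sum_{t\in\mathcal T}\mathbb E^s\big[\operatorname{clip}_\tau(Z^{t,1})-\operatorname{clip}_\tau(Z^{t,0})\big].
$$

Each difference lies between $0$ and $\alpha_t$. If $\chi=0$, both residuals have absolute value at most $\tau/2+2\le\tau$, and the difference equals $\alpha_t$. Thus $|\mu'(s)-\sum_{t\in\mathcal T}\alpha_t|\le2S\,\mathbb E^s\chi$.

Integration by parts gives

$$
\mathbb E\zeta=\int_0^1(12z-6)\mu(fz)\,dz=f\int_0^16z(1-z)\mu'(fz)\,dz .
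$$

The kernel $6z(1-z)$ integrates to one and is at most $3/2$. Since $\mathbb E\chi=\int_0^1\mathbb E^{fz}\chi\,dz$, the claim follows. ∎

The remaining lemmas concern one task of Algorithm 1. Because the instance is fixed in advance, $p,g,h$ and $H$ are constants under $\mathbb E_b$. We first check that the algorithm is well defined.

**Lemma A.1.** *For every $G$ and every $\beta\ge1600L$,*

$$
\sum_k\frac1{g_k}\le\frac1\beta,\qquad \sum_k\frac1{p_kg_k^2}\le\frac1{\beta^2},\qquad \lambda\le\max_kG_k+2K\beta .
$$

*Moreover, $\sum_kq_k\le1/2$, $f_k\le1$ and $\tau_k\ge4$.*

**Proof.** We have $p_k\ge K\beta^2/g_k^2$. This gives the second inequality directly, and the first by Cauchy–Schwarz and $\sum_kp_k=1$. Some $p_k$ is at least $1/K$, while $w_\beta(2K\beta)\le3/(8K)$. This gives the third. Finally, $\sum_kq_k\le1/4+400L/\beta\le1/2$, $q_k\ge p_k/4$ and $p_kg_k\ge400$. ∎

Next we bound the estimator. Let $Y_k=D_k-\langle p,D\rangle$, and let $\varphi_k$ be the conditional probability that $\chi=1$ given that $k$ is probed.

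**Lemma A.2.** *For every $k$,*

$$
Y_k\le\mathbb E_b\widehat Y_k\le Y_k+6L\varphi_k,\qquad |\widehat Y_k|\le\min\Big\{\frac{g_k}4,\frac{26S}{p_k}\Big\}.
$$

*Also $|x_k|\le g_k/2$, $|y|\le3L$ and $\mathbb E_b\|x-y\mathbf 1\|_1\le111KL$.*

**Proof.** We have $\mathbb E_b\widehat Y_k=\mathbb E_b[\zeta\mid k\text{ probed}]/f_k+3L\varphi_k$. Proposition 1, averaged over $J$, together with $S\le L$ gives the first claim.

For the second, use $|\zeta|\le6\min\{\tau_k,S\}$ and $3L/q_k\le3g_k/400$. These give $|\widehat Y_k|\le0.24g_k+0.0075g_k$. They also give $p_k|\widehat Y_k|\le24S+\frac34\tau_k\chi\le26S$, because $\tau_k\chi\le2S$.

The bounds on $x_k$ and $y$ follow from $h_k\le L\le\beta/1600$ and $g_k\ge\beta$. Finally,

$$
\mathbb E_b|\widehat Y_k|\le\frac{p_k}4\cdot\frac{26L}{p_k}+\frac{400L}{g_k}\cdot\frac{g_k}4\le107L,
$$

and adding $h_k+|y|\le4L$ gives the last claim. ∎

The next lemma shows that the score increments overestimate regret on average.

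**Lemma A.3.** *For every $k$, $R_{b,k}-\mathbb E_bR_b\le\mathbb E_b[x_k-y]$. Also $|\mathbb E_b[\omega Z]|\le32S\sqrt H/\beta$.*

**Proof.** Given that the mode is not exit, each action has distribution

$$
p+\sum_k2q_k\cdot\frac{f_k}2\,(e_k-p)=p+\frac14\sum_kp_k(e_k-p)=p .
$$

The conditional means of the total deficit and of $Z$ are then $\langle p,h\rangle$ and $\langle p,D\rangle$.

In exit mode with $J=j$, turn $t$ is assigned to the greedy arm with probability $(32/\beta)\sum_{s\le t}\ell_{s,j}$, which is at most one. Compared with playing $j$ throughout, the expected deficit falls by

$$
\frac{32}\beta\sum_t\ell_{t,j}\sum_{s\le t}\ell_{s,j}\ge\frac{16h_j^2}\beta,
$$

and the expected residual changes by at most $2S\cdot32h_j/\beta$.

Averaging over modes and over $J$ gives

$$
\mathbb E_b\sum_t\ell_{t,A_t}\le\langle p,h\rangle-\frac{8H}\beta,\qquad
\mathbb E_b[\omega Z]=\tfrac12\big(\mathbb E_b[Z\mid\text{exit}]-\langle p,D\rangle\big)=\mathbb E_bZ-\langle p,D\rangle .
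$$

The second claim follows because $\langle p,h\rangle\le\sqrt H$. Substituting into (1) gives $R_{b,k}-\mathbb E_bR_b\le-h_k+Y_k-\mathbb E_by$, and Lemma A.2 yields the first claim. ∎

Finally we control the potential.

**Lemma A.4.** *We have $\Phi(G+x-y\mathbf 1)-\Phi(G)\le\delta$, where*

$$
\delta=\langle p,\widehat Y\rangle+4\sum_k\frac{p_k\widehat Y_k^2}{g_k}-\omega Z-\frac{4H}\beta .
$$

*Moreover, $\mathbb E_b\delta\le1600S^2/\beta$, and the conditional variance of $\delta$ is at most $53^2S^2$.*

**Proof.** For $|z|\le1/2$ we have $(1-z)^{-1}\le1+z+2z^2$ and $-\log(1-z)\le z+z^2$. With $z=x_k/g_k$, these give

$$
F(g_k-x_k)\le F(g_k)+p_kx_k+2p_kx_k^2/g_k .
$$

Use $\lambda-y$ as a candidate in the minimum defining the new potential. The increase is then at most $\langle p,x\rangle-y+2\sum_kp_kx_k^2/g_k$. This is at most $\delta$, since $x_k^2\le2\widehat Y_k^2+2h_k^2$ and $g_k\ge\beta$.

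For the mean, note that $\langle p,Y\rangle=0$ and $\varphi_k\le4S^2/\tau_k^2$. Lemmas A.1–A.3 and $L\le\beta/1600$ give

$$
\begin{aligned}
\mathbb E_b\langle p,\widehat Y\rangle&\le24\cdot10^4LS^2\sum_k\frac1{p_kg_k^2}\le\frac{150S^2}\beta,\\
\mathbb E_b\sum_k\frac{p_k\widehat Y_k^2}{g_k}&\le26^2S^2\sum_k\Big(\frac1{4g_k}+\frac{400L}{p_kg_k^2}\Big)\le\frac{338S^2}\beta,\\
-\mathbb E_b[\omega Z]-\frac{4H}\beta&\le\frac{32S\sqrt H-4H}\beta\le\frac{64S^2}\beta .
\end{aligned}
$$

The total coefficient is $150+4\cdot338+64\le1600$.

At most one coordinate of $\widehat Y$ is nonzero, so Lemma A.2 gives $|\delta+4H/\beta|\le26S+26S+S$. This bounds the variance. ∎

## B Proof of Theorem 4.2

Step 5 keeps $\beta\ge a$, so $\tau\ge4$. The intensity is at most one because $q_k\ge p_k/3$. Let $\varphi_{b,k}$ be the conditional probability that $\chi_b=1$ given the past and $I=k$.

**The potential increases on every trajectory.** Step 4 multiplies $g_k$ by $1+\rho_k$, where

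$$
\rho_k=\frac{p_k(\tilde h_k-\eta)}\beta+\frac{3\zeta}\beta\big(p_k-\mathbb I\{I=k\}\big)+\kappa u^2p_k .
$$

Since $\langle p,\tilde h\rangle=\tau\varepsilon$ and $|\zeta|\le6\tau u$,

$$
\sum_k\rho_k=\kappa\Big(\frac{\varepsilon^2}2+u^2\Big),\qquad \|\rho\|_1\le\kappa(2\varepsilon+37u)\le\frac12 .
$$

In particular, $g$ stays positive. Also $\|\rho\|_2^2\le1373\kappa^2(\varepsilon^2+u^2)$. Using $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, Step 4 increases $\sum_k\log g_k$ by at least $\kappa(\varepsilon^2+u^2)/4$.

Step 5 increases this sum by at least $\Delta/a$, because its derivative during the addition is at least $1/a$.

Let $g^{\rm f}$ be the final vector and put $P=\mathbb E\frac1K\sum_k\log(g^{\rm f}_k/(Ka))$. This is finite because $|\rho_k|\le1/2$ and $\Delta\le Ka$. We have shown that

$$
\mathbb E\sum_b(\varepsilon_b^2+u_b^2)\le\frac{4KP}\kappa,\qquad \mathbb E\sum_b\Delta_b\le KaP. \tag{3}
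$$

**Regret in one task.** Given $U$, an eligible turn has action distribution $p+\frac16\sum_kp_k(e_k-p)=p$. Ineligible turns have zero deficit. Therefore

$$
\mathbb E_b\sum_t\ell_{t,A_t}=\sum_t\langle p,\ell_t\rangle\Big(1-\frac1\tau\sum_{s\le t}\langle p,\ell_s\rangle\Big)_+\le\int_0^{\langle p,h\rangle}\Big(1-\frac z\tau\Big)_+dz=\eta .
$$

Put $\widetilde Y_k=\mathbb E_b\sum_{t\in\mathcal T}(d_{t,k}-\langle p,d_t\rangle)$. Some turn is ineligible with probability $\varepsilon$, so $D_k-\mathbb E_bZ\le\widetilde Y_k+2S\varepsilon$. Proposition 1, averaged over $J$ and $U$, gives $|\mathbb E_b\widehat Y_k-\widetilde Y_k|\le3S\varphi_k$. Since $\tilde h\le h$, identity (1) yields

$$
R_{b,k}-\mathbb E_bR_b\le\mathbb E_b[\widehat Y_k-\tilde h_k+\eta]+S(2\varepsilon+3\varphi_k).
$$

If $g'$ is the vector after Step 5, the expression in brackets equals $g_k-g_k'+\Delta+3\zeta+\tau u^2$. Here $\tau u^2\le Su$. Using $\langle p,\widetilde Y\rangle=0$, $p\le3q$ and $\chi\le2u$, we also have

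$$
\mathbb E_b[3\zeta]=\mathbb E_b\langle p,\widehat Y\rangle\le3S\langle p,\varphi\rangle\le9S\,\mathbb E_b\chi\le18S\,\mathbb E_bu .
$$

Summing over tasks and applying (3) gives, for every $k$,

$$
\sum_b(R_{b,k}-\mathbb ER_b)\le Ka(1+P)-\mathbb Eg^{\rm f}_k+\mathbb E\sum_bS_b(19u_b+2\varepsilon_b+3\varphi_{b,k}). \tag{4}
$$

**The potential is bounded.** The left side of (4) is at least $-T$, and the last sum is at most $24T$. Hence $\mathbb Eg_k^{\rm f}\le Ka(1+P)+25T$. Jensen's inequality gives $e^P\le1+P+25T/(Ka)$. Since $P\le e^P/2$,

$$
P\le\log\Big(2+\frac{50T}{Ka}\Big). \tag{5}
$$

**No arm has a large total flag probability.** The increment $z=\chi/(3Kq_I)$ of $W_I$ lies in $[0,1]$. It raises $\log\sum_je^{W_j}$ by at most $v_I(e^z-1)\le2v_Iz\le2\chi/K$. The final $W_k$ is therefore at most $\log K+\frac2K\sum_b\chi_b$.

The conditional mean increment of $W_k$ is $\varphi_{b,k}/(3K)$. With $\chi\le4u^2$ and (3), this gives

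$$
\mathbb E\sum_b\varphi_{b,k}^2\le\mathbb E\sum_b\varphi_{b,k}\le3K\log K+24\,\mathbb E\sum_bu_b^2=\mathcal O\big(K(P+\log K)\big). \tag{6}
$$

Apply Cauchy–Schwarz to the last term of (4), using (3), (6) and $\sum_bS_b^2\le V$. We obtain

$$
\operatorname{Reg}_T\le Ka(1+P)+\mathcal O\Big(\sqrt{KV(P+\log K)}\Big),
$$

and (5) completes the proof. ∎

## C Proof of Theorem 4.3

Fix a $(c,C)$-adaptive learner. Its guarantee holds on every fixed instance, so it may be averaged over instances drawn before play.

**The null experiment.** Choose deterministic gaps $\gamma_b$ and noise levels $\sigma_b$ in $[0,1/10]$. Both are zero for tasks not specified below. Draw $\xi_b\sim\mathrm{Unif}[-\sigma_b,\sigma_b]$ independently, and for $t\in\mathcal I_b$ set

$$
m_{t,k}=\tfrac12-\gamma_b\,\mathbb I\{k\ne1\},\qquad r_{t,k}=m_{t,k}+\xi_b .
$$

Write $\mathbb E^0$ for expectation in this experiment, and let $N_{b,k}$ count the turns of task $b$ on which arm $k$ is played. Arm 1 is always best. The expected regret in task $b$ is

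$$
Q_b=\gamma_b\sum_{k\ge2}\mathbb E^0N_{b,k}\ge0 .
$$

For every $j\le B$,

$$
\sum_{b\le j}Q_b\le cL\sqrt{K\sum_{b<j}\sigma_b^2}+C. \tag{7}
$$

To see this, set $\sigma_b=0$ for $b\ge j$ and $\gamma_b=0$ for $b>j$. The law of the actions through task $j$ does not change, because $R_j$ is revealed only afterward. Every resulting instance has $V\le L^2\sum_{b<j}\sigma_b^2$, so the learner's guarantee gives (7).

Inequality (7) limits how much the learner may explore. The next lemma states how much it must explore. We read division of a positive number by zero as $+\infty$.

**Lemma C.1.** *Let $\mathcal W$ be a window of $\nu\ge n$ consecutive tasks with a common gap $\gamma>0$. Suppose that*

$$
\sum_{b<\min\mathcal W}\gamma_b\le\nu\gamma,\qquad \sum_{b\le\max\mathcal W}\sigma_b^2\le\nu\gamma^2,\qquad C\le\frac{\nu L\gamma}2 . \tag{8}
$$

*Then*

$$
\sum_{b\in\mathcal W}Q_b\min\Big\{\frac2\gamma,\frac3{L\sigma_b}\Big\}\ge\frac K4 .
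$$

**Proof.** Fix $k\ge2$. Define an alternative experiment, with expectation $\mathbb E^k$, by adding $5\gamma$ to the reward of arm $k$ throughout $\mathcal W$ and setting $\gamma_b=\sigma_b=0$ after $\mathcal W$. The hints through $\mathcal W$ are unchanged, and all rewards remain in $[0,1]$.

By the triangle inequality and (8), every realization has $\sqrt V\le6L\gamma\sqrt\nu$. Since $\nu\ge144c^2K$, we get $c\sqrt{KV}\le\nu L\gamma/2$. The regret is therefore at most $\nu L\gamma$.

Let $N_k=\sum_{b\in\mathcal W}N_{b,k}$. Before the window, the learner gains at most $\nu L\gamma$ over arm $k$. Inside the window, each turn spent on another arm loses at least $4\gamma$. Hence

$$
4\gamma(\nu L-\mathbb E^kN_k)-\nu L\gamma\le\nu L\gamma,\qquad\text{so}\qquad \mathbb E^kN_k\ge\nu L/2 .
$$

Couple the two experiments through the end of $\mathcal W$, giving the learner the same random seed in both. While the observations agree, the actions in the next task agree. For a task $b\in\mathcal W$, the two aggregate rewards are then uniform on intervals of length $2L\sigma_b$, shifted by $5\gamma N_{b,k}$.

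Since $N_{b,k}$ is an integer, these rewards can be coupled to disagree with probability at most $N_{b,k}\min\{1,5\gamma/(2L\sigma_b)\}$. Summing over the task of first disagreement, and using $N_k/(\nu L)\in[0,1]$, gives

$$
\frac12\le\frac{\mathbb E^kN_k}{\nu L}\le\sum_{b\in\mathcal W}\mathbb E^0N_{b,k}\Big(\frac1{\nu L}+\min\Big\{1,\frac{5\gamma}{2L\sigma_b}\Big\}\Big).
$$

By (8), $\sigma_b\le\gamma\sqrt\nu\le\gamma\nu/2$. The factor in parentheses is thus at most $\min\{2,3\gamma/(L\sigma_b)\}$. Sum over $k\ge2$ and use $(K-1)/2\ge K/4$. ∎

**Proof of (a).** Put $\sigma=2^{-M}/10$ and suppose $C\le KL\sigma$. Use $M$ consecutive windows of $n$ tasks each. All have noise level $\sigma$, and window $j\in[M]$ has gap $2^j\sigma$.

The conditions (8) hold for window $j$ because $\sum_{i<j}2^i\le2^j$, $j\le4^j$ and $K\le n$. By Lemma C.1, each window has null regret at least $KL\sigma/12$. Then (7) gives

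$$
\frac{MKL\sigma}{12}\le cL\sigma\sqrt{KnM}+KL\sigma\le14c^2\sqrt M\,KL\sigma,
$$

where we used $n\le145c^2K$. Hence $M\le168^2c^4<30000c^4$, a contradiction.

**Proof of (b).** Use one window of $n$ tasks with $\gamma=1/10$ and $\sigma_b=n^{2(b-n)}/10$. Define $\sigma_0$ by the same formula, and suppose $C\le L\sigma_0$. The conditions (8) hold, since $\sigma_b\le\gamma$ for $0\le b\le n$.

By (7), for each $b\in[n]$,

$$
Q_b\le cL\sqrt{2K}\,\sigma_{b-1}+L\sigma_0\le\frac{3c\sqrt K\,L\sigma_b}{n^2}.
$$

Lemma C.1 now gives

$$
\frac K4\le\sum_{b=1}^n\frac{3Q_b}{L\sigma_b}\le\frac{9c\sqrt K}n<\frac14,
$$

a contradiction.

**Proof of (c).** Set $\sigma_b=0$ and $\gamma_b=1/10$ for all tasks. Let $\nu_0=\max\{n,\lceil20C\rceil\}$, so that $\nu_0\le n+20C$. Use consecutive windows of sizes $\nu_0,2\nu_0,4\nu_0,\dots$. At least $\log_2(B/(2\nu_0))$ of them fit within $B$ tasks.

Each window satisfies (8), so Lemma C.1 gives it null regret at least $K/80$. By (7),

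$$
C\ge\frac K{80}\Big(\log_2\frac B{2n}-\log_2\frac{\nu_0}n\Big).
$$

Finally, $\log_2(\nu_0/n)\le20C/(n\ln2)\le C/(4K)$. Rearranging gives $C\ge\frac K{81}\log_2\frac B{2n}$. ∎
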